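# Two-layer neural network on infinite-dimensional data: the sharp subexponential cost of global optimization in the mean-field regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field two-layer networks with inputs in a Hilbert space can be trained to global optimality, but the known guarantees cost $\exp(O(1/\lambda_2))$, where $\lambda_2$ is the strength of the entropic regularization. This dependence has been suggested to be unavoidable. We show that it can be avoided without any additional assumption. For inputs of smoothness $\gamma$, we reduce the factor to $\exp(O(\lambda_2^{-1/(2\gamma+5)}\log(1/\lambda_2)))$. We also improve the dependence on the accuracy in both the online and the finite-sum settings. We then prove that the new factor is optimal for statistical query algorithms, up to the constant in the exponent. Under the randomized Satisfiability Hypothesis, no algorithm can lower the power $1/(2\gamma+5)$, even for tanh networks with squared loss and constant accuracy.

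## 1 Introduction

Regression on curves and learning from kernel embeddings lead to networks whose inputs and first-layer weights lie in a Hilbert space. In the mean-field regime, training such a network means minimizing a risk over distributions of neurons. The risk is penalized by $\lambda_2$ times the KL divergence to a Gaussian measure.

Nishikawa, Suzuki, Nitanda and Wu (2022) gave the first quantitative guarantees for this problem. They combined Particle Dual Averaging (PDA; Nitanda et al., 2021) and Particle Stochastic Dual Coordinate Ascent (P-SDCA; Oko et al., 2022) with an infinite-dimensional Langevin sampler. Their bounds are polynomial in the inverse accuracy $1/\epsilon$ and exponential in $1/\lambda_2$. They suggest that every mean-field method must pay the latter cost. For the choice $\lambda_2=n^{-1/2}$ in their generalization bound, this cost is $\exp(O(\sqrt n))$.

Their assumptions, however, leave the intermediate Gibbs measures with few nonconvex directions. We show that the number of these directions determines the cost.

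**Contributions.** Take the assumptions of Nishikawa et al., so that $1/2<\gamma<2$, and fix the Gaussian measure. Put $k\asymp\lambda_2^{-1/(2\gamma+5)}$. The table counts evaluations of one neuron on one input, omitting logarithms and arbitrarily small powers of $1/\epsilon$. Its first row multiplies the iteration counts of that paper by its number of particles and by the cost of a gradient.

| | Online | Finite sum of $n$ terms |
|---|---|---|
| Nishikawa et al. (2022) | $e^{O(1/\lambda_2)}\epsilon^{-6}$ | $e^{O(1/\lambda_2)}n\epsilon^{-2}$ |
| This paper | $e^{O(k\log k)}\epsilon^{-2}$ | $e^{O(k\log k)}n\epsilon^{-1}$ |

- We prove the upper bounds in the table (Theorems 6 and 7). At constant accuracy the cost falls further, to $e^{O(k)}$. For $\lambda_2=n^{-1/2}$, the factor $\exp(O(\sqrt n))$ becomes at most $\exp(O(n^{1/12}))$.
- We prove unconditionally that the statistical query complexity at a polynomially small accuracy is $e^{\Theta(k\log k)}$ (Theorem 8).
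- We prove that training tanh networks to constant accuracy in time $\exp(O(k^{1-\eta}))$ would solve 3-SAT instances of size $n$ in time $\exp(n^{1-\eta+o(1)})$ (Theorem 9).

**Other related works.** Later analyses of mean-field Langevin dynamics control the particle and discretization errors uniformly in time (Chen et al., 2022; Suzuki et al., 2023; Kook et al., 2024; Nitanda, 2024). Their running times retain a log-Sobolev constant, whose general bound is exponential in $1/\lambda_2$. Mousavi-Hosseini et al. (2024) use anisotropy of the data to justify a higher temperature, but their Euclidean bound remains exponential in the inverse temperature. Lavigne (2026) gives outer-loop rates when each Gibbs subproblem is solved exactly.

General smooth targets can be sampled at a cost exponential in the dimension (He and Zhang, 2025). After the truncation in Lemma 3, that bound is not polynomial in $1/\epsilon$. The optimal dimension-free cost for an $L$-Lipschitz tilt of a Gaussian is $\Theta(Le^{L^2/8})$ (Vence-Nogueira, 2026), and here $L$ can be of order $1/\lambda_2$.

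Treating a few difficult directions separately is an established idea. It appears in indefinite quadratic programming (Vavasis, 1992), function-space MCMC (Cui et al., 2016) and approximately low-rank Ising models (Koehler et al., 2022). Our sampler combines this idea with a Gaussian approximation at a conditional mode, as in Rue et al. (2009). Its new feature is a global bound on the importance weights.

## 2 Two-layer neural network with infinite-dimensional input

This section fixes the problem and reduces it to a convenient temperature and dimension.

**Neural network model.** Let $\mathcal H$ have orthonormal basis $(e_j)_{j\ge0}$. Inputs $x$ and weights $w$ are orthogonal to $e_0$. A neuron $\theta=ae_0+w$ computes
$$h(\theta,x)=\sigma_1(a)\sigma_2(\langle w,x\rangle).$$
For a distribution $\rho$ of neurons, write $\rho(f)=\int f\,d\rho$ and $h_\rho(x)=\rho(h(\cdot,x))$. A finite network $\Theta$ is identified with its empirical measure.

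**Objective.** Let $\nu$ be the centered Gaussian measure with independent coordinates of variances $\mu_j/\lambda_1$. For $\lambda_1>0$, $0<\lambda_2\le1$ and a data distribution $\mathcal D$, define
$$\mathcal L(\rho)=L(\rho)+\lambda_2\mathrm{KL}(\rho\|\nu),\qquad L(\rho)=\mathbb E_{\mathcal D}\,\ell(h_\rho(X),Y),\qquad \mathcal L^*=\inf\mathcal L.$$

**Assumption 1.** There are constants $p>1$, $\gamma\ge0$, $\alpha,B>0$ and $b,G\ge1$ with the following properties.

- **(A1)** $0<\mu_j\le\alpha(j+1)^{-p}$.
- **(A2)** $\ell(\cdot,y)$ is convex and 1-smooth, $|\partial_z\ell(z,y)|\le G$ for $|z|\le b^2$, and $\ell(0,Y)$ is integrable.
- **(A3)** $\sigma_1,\sigma_2\in C^2$, and they and their first two derivatives are bounded by $b$.
- **(A4)** Every input satisfies $\sum_j\mu_j^{-1-\gamma}x_j^2\le B^2$.

*Remark.* Assumption 2 of Nishikawa et al. implies these conditions whenever the risk is finite, with $p=2$ and $G=3+b^2$.

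A finite network has infinite KL divergence. Following that paper, we therefore ask for a network close to a nearly optimal distribution:
$$\operatorname{err}(\Theta)=\inf_\rho\left\{\mathcal L(\rho)-\mathcal L^*+\|h_\Theta-h_\rho\|^2\right\}.$$
The norm is the $L^2$ norm under the input distribution. Uniform approximation is treated after Theorem 6.

**Notations.** The letters $C,c$ denote positive constants depending only on those in Assumption 1. For $0<\epsilon\le1/2$, put
$$q=p(2+\gamma)>2,\qquad k=\left\lceil(\lambda_1\lambda_2)^{-1/(q+1)}\right\rceil,\qquad \mathsf K=\left(2+\min\left\{\frac1\epsilon,\frac1{k\lambda_2}\right\}\right)^{k}.$$
For $p=2$ we have $q+1=2\gamma+5$.

We use the coordinates $\xi_j=\sqrt{\lambda_1\lambda_2/\mu_j}\,\theta_j$. In them, $\nu$ becomes $\nu_{\lambda_2}$, where $\nu_\lambda=\mathcal N(0,\lambda)^{\otimes\mathbb N}$, and
$$h(\xi,x)=\sigma_1(\langle u,\xi\rangle)\sigma_2(\langle v_x,\xi\rangle),\qquad u=\sqrt{\tfrac{\mu_0}{\lambda_1\lambda_2}}\,e_0,\quad (v_x)_j=\sqrt{\tfrac{\mu_j}{\lambda_1\lambda_2}}\,x_j.$$
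Since $(j+1)^q\mu_j^{2+\gamma}\le\alpha^{2+\gamma}$, (A1) and (A4) give
$$\sum_j(j+1)^qv_j^2\le Ck^{q+1}\qquad\text{for }v=u\text{ and }v=v_x.\tag{1}$$
Let $P_N$ be the projection onto the coordinates $j<N$.

**Change of temperature.** Keeping $u$ and $v_x$ fixed, define $\mathcal L_\lambda=L+R_\lambda$, where
$$R_\lambda(\rho)=\lambda\mathrm{KL}(\rho\|\nu_\lambda)\quad(\lambda>0),\qquad R_0(\rho)=\tfrac12\mathbb E_\rho|\xi|^2.$$
Thus $\mathcal L=\mathcal L_{\lambda_2}$. Write $\mathcal L_\lambda^*=\inf\mathcal L_\lambda$.

**Lemma 2.** *Let $\lambda,\lambda'\ge0$ satisfy $0<\tau:=\sqrt{k\max\{\lambda,\lambda'\}}\le1$. For every $\rho$ with $R_\lambda(\rho)<\infty$, there is $\rho'$ such that*
$$\sup_x|h_\rho(x)-h_{\rho'}(x)|\le C\tau,\qquad R_{\lambda'}(\rho')\le(1+\tau)R_\lambda(\rho)+C\tau.$$
*Moreover, $|\mathcal L_\lambda^*-\mathcal L_{\lambda'}^*|\le C\tau$.*

Call $V$ *admissible* if $V=\lambda^{-1}\int h(\cdot,x)\,\omega(dx)$ for a signed measure $\omega$ of total variation at most $G$. Then $|V|\le A:=Gb^2/\lambda$. Its Gibbs measure is proportional to $e^{-V}\nu_\lambda$.

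**Lemma 3.** *Define the reduced problem by using the temperature $\lambda=\max\{\lambda_2,\epsilon^2/k\}$ and replacing $v_x$ by $P_Nv_x$, where $N=\lceil k^{1+1/q}\epsilon^{-2/q}\rceil$. Suppose a random admissible Gibbs measure $\rho$ and a random network $\Theta$ with neurons in $\mathbb R^N$ satisfy, for the reduced problem,*
$$\mathbb E\left[\mathcal L_\lambda(\rho)-\mathcal L_\lambda^*+\|h_\Theta-h_\rho\|^2\right]=O(\epsilon).$$
*Then $\mathbb E\operatorname{err}(\Theta)=O(\epsilon)$ for the original problem.*

Both lemmas are proved in Appendix A. All our algorithms run on the reduced problem. The choice of $\lambda$ and Bernoulli's inequality give
$$1/\lambda\le(2+1/(k\lambda))^k\le\mathsf K^2.\tag{2}$$

One *evaluation* computes $h$ and its gradient for one neuron and one input. The remaining work is polynomial in $N$ per evaluation, in real arithmetic with Gaussian draws and symmetric eigendecompositions.

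## 3 Mean-field optimization with a spectral importance sampler

A Langevin sampler may have to cross energy barriers of height $A$. We instead guess the strongly curved coordinates and locate the others by gradient descent.

**Algorithm description.** Consider a density $f\propto e^{-U}$ on $\mathbb R^N$, where $V\in C^2$ and
$$U(z)=\tfrac12|z|^2+V(z),\qquad |V|\le A,\qquad -H\preceq\nabla^2V\preceq H.$$
Split $z=(z_1,z_2)$ along the eigenspaces of $H$ with eigenvalues above $1/4$ and at most $1/4$, respectively. Let $H_1,H_2$ be the corresponding blocks. The proposal $\mathcal Q$ is generated as follows.

1. Draw $z_1\sim\mathcal N(0,r^2I)$, where $r^2=1+2A/k$.
2. Starting from $\bar z_0=0$, iterate $\bar z_{i+1}=-\nabla_2V(z_1,\bar z_i)$ for $J=1+\lceil\log(1+A)\rceil$ steps.
3. Draw $z_2\sim\mathcal N(\bar z_J,(I-2H_2)^{-1})$.

The weight $w=f/\mathcal Q$ is computable up to a constant factor.

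**Theorem 4.** *Let $\Gamma=\log\det(I+H)$. For every $z$,*
$$\log w(z)\le k+\tfrac12+\tfrac52\Gamma\left(1+\log(1+2A/k)\right).$$

The barrier height enters only through a logarithm. For an admissible potential, we apply the construction in the coordinates $z=\xi/\sqrt\lambda$ with
$$H=2b^2\int(uu^\top+v_xv_x^\top)\,|\omega|(dx).\tag{3}$$

**Corollary 5.** *For every admissible potential, (3) bounds the Hessian as required and $\Gamma\le Ck$. Hence $w\le W:=\mathsf K^C$.*

The proofs are in Appendix B.

A *pool* for a Gibbs measure $\rho$ consists of $M$ independent proposals $\xi^1,\dots,\xi^M$ with their weights $w_i$. Put
$$\widehat P(F)=\frac1M\sum_iw_iF(\xi^i),\qquad\widehat\rho(F)=\widehat P(F)/\widehat P(1).$$
The unknown constant cancels in $\widehat\rho$. The identity
$$\widehat\rho(F)-\rho(F)=\widehat P(F)-\rho(F)+\widehat\rho(F)(1-\widehat P(1))$$
and the bound $\mathbb Ew^2\le W$ give
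$$\mathbb E|\widehat\rho(F)-\rho(F)|^2\le4W\|F\|_\infty^2/M.\tag{4}$$

To *extract a network* from $\rho$, draw a fresh pool of size $\lceil W/\epsilon\rceil$. Then draw $\lceil1/\epsilon\rceil$ neurons independently from $\widehat\rho$. By (4),
$$\mathbb E\|h_\Theta-h_\rho\|^2\le5b^4\epsilon.\tag{5}$$

## 4 Particle Dual Averaging at subexponential cost

**Algorithm description.** We keep the outer update of PDA (Nitanda et al., 2021; Nishikawa et al., 2022). From P-SDCA (Oko et al., 2022) we borrow the device of reweighting particles between occasional refreshes. Set
$$T=\lceil1/(\lambda\epsilon)\rceil,\qquad M=\lceil W^2\epsilon^{-1}\log(2T)\rceil,\qquad S_t=t(t+1)/2.$$
Let $\rho_t$ be the Gibbs measure of $V_t=(\lambda S_t)^{-1}\sum_{s<t}sg_s$. The first refresh time is $1$, and a refresh at $t_0$ is followed by one at $t_0+\lceil t_0/(4A)\rceil$. For $t=1,\dots,T$:

1. If $t$ is a refresh time, set $t_0=t$ and draw a pool of size $M$ for $\rho_t$.
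2. Draw $(x_t,y_t)\sim\mathcal D$. With $D_t=V_t-V_{t_0}$, compute
$$\hat h_t=\widehat P(e^{-D_t}h(\cdot,x_t))\big/\widehat P(e^{-D_t}).$$
3. Set $g_t=\partial_z\ell(\hat h_t,y_t)\,h(\cdot,x_t)$.

Finally, choose $\hat t=t$ with probability $t/S_T$ and extract a network from $\rho_{\hat t}$. Each $V_t$ is admissible because $|\hat h_t|\le b^2$.

**Convergence analysis.** The following is our main upper bound. It is proved in Appendix C.

**Theorem 6.** *Under Assumption 1, the algorithm run at accuracy $c\epsilon$ returns a network of width $O(1/\epsilon)$ with $\mathbb E\operatorname{err}(\Theta)\le\epsilon$. It uses $O(1/(\lambda_2\epsilon))$ data points and at most*
$$\left(2+\min\left\{\frac1\epsilon,\frac1{k\lambda_2}\right\}\right)^{Ck}\frac{\log(1/\epsilon)}{\epsilon^2}$$
*evaluations.*

*Remark.* Theorem 5 of Nishikawa et al. controls the particle error uniformly over inputs. A wider final network does the same here. With $\mathsf K^C\epsilon^{-3}\log(1/\epsilon)$ evaluations, the term $\|h_\Theta-h_\rho\|^2$ in the error can be replaced by $\sup_x|h_\Theta(x)-h_\rho(x)|$. See Appendix C.4.

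## 5 The finite-sum setting

When full averages over the data are available, the outer loop converges geometrically.

**Algorithm description.** We use entropic mirror descent under relative smoothness (Lu et al., 2018; Aubin-Frankowski et al., 2022). Put $\beta=2b^4$, $V_0=0$ and $T=\lceil C\lambda^{-1}\log(1/\epsilon)\rceil$. For $t=0,\dots,T-1$, draw a pool of size $\lceil W/\epsilon\rceil$ for the Gibbs measure $\rho_t$ of $V_t$. Let $\hat h_t=h_{\widehat\rho_t}$ and set
$$g_t=\mathbb E_{\mathcal D}\left[\partial_z\ell(\hat h_t(X),Y)\,h(\cdot,X)\right],\qquad V_{t+1}=\frac{\beta V_t+g_t}{\beta+\lambda}.$$
The new potential is a convex combination of $V_t$ and $g_t/\lambda$, so it is admissible. Choose $\hat t\in\{1,\dots,T\}$ with probability proportional to $(1+\lambda/\beta)^{\hat t}$, and extract a network from $\rho_{\hat t}$.

**Convergence analysis.** The next result is proved in Appendix D.

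**Theorem 7.** *Let Assumption 1 hold, and let $\mathcal D$ be an empirical measure on $n$ points. The algorithm run at accuracy $c\epsilon$ returns a network of width $O(1/\epsilon)$ with $\mathbb E\operatorname{err}(\Theta)\le\epsilon$. It uses $O(\lambda_2^{-1}\log(1/\epsilon))$ outer iterations and at most $\mathsf K^Cn\epsilon^{-1}\log(1/\epsilon)$ evaluations.*

## 6 Lower bounds

Throughout this section, fix $p,\gamma$ and take
$$\mu_j=(j+1)^{-p},\qquad B=\lambda_1=1,\qquad\lambda_2=k^{-(q+1)}.$$

**Statistical queries.** A statistical query of tolerance $\delta$ specifies a function $\varphi(x,y)\in[-1,1]$. It receives an arbitrary number within $\delta$ of $\mathbb E_{\mathcal D}\varphi$ (Kearns, 1998). The model covers gradient and particle methods that access the data through averages of limited precision.

**Theorem 8.** *Let $\epsilon=k^{-q}$, with $k$ sufficiently large.*

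1. *Under Assumption 1, $k^{Ck}$ queries of tolerance $k^{-C}$ suffice to achieve $\mathbb E\operatorname{err}(\Theta)\le\epsilon$.*
2. *There are a loss and activations satisfying (A2)–(A3), independent of $k$, for which no randomized algorithm making at most $k^{ck}$ queries of tolerance $k^{-ck}$ achieves this for every $\mathcal D$ satisfying (A4).*

For $q>4$, the activations in part 2 also have bounded continuous third derivatives. Under the assumptions of Nishikawa et al., the query complexity at this accuracy is therefore
$$\exp\left(\Theta\left(\lambda_2^{-1/(2\gamma+5)}\log(1/\lambda_2)\right)\right).$$

The lower bound uses the orthogonality argument of Blum et al. (1994). Song et al. (2017) and Shamir (2018) applied arguments of this kind to networks with oscillating targets. In our setting, the regularizer would suppress the weak oscillating signal, so we use half of the data to cancel it.

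**Arbitrary algorithms.** For the next result, let $p,\gamma$ be rational. Inputs are supplied to any requested precision.

**Theorem 9.** *Let $\sigma_1=\sigma_2=\tanh$ and $\ell(z,y)=(z-y)^2/2$. There is an absolute constant $\epsilon_0>0$ with the following property. Suppose a randomized algorithm achieves $\mathbb E\operatorname{err}(\Theta)\le\epsilon_0$ on every data set with labels in $[-1,1]$ satisfying (A4). Suppose its running time is $\exp(O(k^{1-\eta}))$ times a polynomial in the input size, for some $\eta\in(0,1)$. Then 3-SAT instances of size $n$ can be decided with bounded error in time $\exp(n^{1-\eta+o(1)})$.*

This conclusion contradicts the randomized form of the Satisfiability Hypothesis (Stearns and Hunt, 1990; MIT Hardness Group, 2026). We do not assume the stronger Exponential Time Hypothesis, whose refutation was announced in 2026 (OpenAI, 2026). The reduction adapts the set-splitting construction of Blum and Rivest (1992). Both theorems are proved in Appendix E.

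## 7 Conclusion

The cost of globally optimizing the infinite-dimensional mean-field network is governed by $k\asymp(\lambda_1\lambda_2)^{-1/(q+1)}$, a small power of the inverse temperature.

The results have three limits. The guarantees hold in expectation and concern importance-sampling algorithms, so they do not assert faster mixing of Langevin dynamics. The lower bound that matches the logarithm concerns statistical queries and uses a constructed activation. For tanh and arbitrary algorithms, the lower bound is conditional and determines only the power of $1/\lambda_2$.

# Appendix

## A Missing proofs in Section 2

By (A2) and (A3),
$$|h(\xi,x)-h(\xi',x)|\le b^2\left(|\langle u,\xi-\xi'\rangle|+|\langle v_x,\xi-\xi'\rangle|\right),\tag{6}$$
$$|L(\rho)-L(\rho')|\le G\sup_x|h_\rho(x)-h_{\rho'}(x)|\le2Gb^2.\tag{7}$$
Compare any $\rho$ with $\nu_\lambda$, or with $\delta_0$ if $\lambda=0$. By (7), the infimum of $\mathcal L_\lambda$ may be restricted to $R_\lambda\le2Gb^2$. Admissible Gibbs measures also lie in this set, because their log densities are at most $2A$.

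We use the Gaussian transportation inequality (Talagrand, 1996; Feyel and Üstünel, 2004). It provides a coupling of $\xi\sim\rho$ with a standard Gaussian sequence $Z$ such that
$$\xi=\sqrt\lambda Z+D,\qquad\tfrac12\mathbb E|D|^2\le R_\lambda(\rho).\tag{8}$$
For $\lambda=0$, take $D=\xi$.

Finally, let $s_j^2=\min\{1,((j+1)/k)^q\}$. By (1) and $k!\ge(k/e)^k$,
$$\sum_js_j^2v_j^2\le Ck\quad(v=u,v_x),\qquad\sum_j\log s_j^{-2}=q\log\frac{k^k}{k!}\le qk.\tag{9}$$

### A.1 Proof of Lemma 2

Using (8), set
$$\bar\xi=D+\sqrt\lambda P_kZ,\qquad\xi'_j=\bar\xi_j+\sqrt{\lambda'}s_jZ'_j,$$
where $Z'$ is an independent standard Gaussian sequence. Let $\rho'$ be the law of $\xi'$.

Since $s_j=1$ for $j\ge k$, (9) gives, for $v=u,v_x$,
$$\mathbb E\langle v,\xi-\bar\xi\rangle^2\le Ck\lambda,\qquad\mathbb E\langle v,\xi'-\bar\xi\rangle^2\le Ck\lambda'.$$
The first assertion follows from (6).

Convexity of KL and the formula for the KL divergence between Gaussians give
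$$R_{\lambda'}(\rho')\le\tfrac12\mathbb E|\bar\xi|^2+\frac{\lambda'}2\sum_j(s_j^2-1-\log s_j^2)\le\tfrac12\mathbb E|\bar\xi|^2+\frac{q\tau^2}2.$$
This also holds for $\lambda'=0$. By Young's inequality,
$$\tfrac12\mathbb E|\bar\xi|^2\le(1+\tau)R_\lambda(\rho)+\tfrac12(1+\tau^{-1})k\lambda\le(1+\tau)R_\lambda(\rho)+\tau.$$
This proves the second assertion.

Apply both assertions to measures with $R_\lambda\le2Gb^2$ and use (7). This gives $\mathcal L_{\lambda'}^*\le\mathcal L_\lambda^*+C\tau$. Exchanging the temperatures completes the proof. ∎

### A.2 Proof of Lemma 3

By (1), $|(I-P_N)v_x|^2\le Ck^{q+1}N^{-q}\le C\epsilon^2$. If $R_\lambda(\rho)\le2Gb^2$, then (8) shows that truncation changes $h_\rho(x)$ by at most
$$b^2|(I-P_N)v_x|\left(\sqrt\lambda+\sqrt{2R_\lambda(\rho)}\right)\le C\epsilon.$$
It therefore changes $\mathcal L_\lambda(\rho)$ and $\mathcal L_\lambda^*$ by at most $C\epsilon$. It leaves $h_\Theta$ unchanged.

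If $\lambda=\lambda_2$, we are done. Otherwise apply Lemma 2 with $\lambda'=\lambda_2$ and $\tau=\epsilon$, and use $\rho'$ in the definition of the error. ∎

## B Missing proofs in Section 3

### B.1 Proof of Theorem 4

We start with an observation. If $F$ is a function on $\mathbb R^d$ with $\nabla^2F\preceq\Sigma$ and $\Sigma\succ0$, then for every point $a$,
$$\int e^{-F}\ge e^{-F(a)}\int e^{-\nabla F(a)\cdot t-t^\top\Sigma t/2}\,dt\ge e^{-F(a)}(2\pi)^{d/2}\det(\Sigma)^{-1/2}.\tag{10}$$
Let $d_1,d_2$ be the dimensions of the two blocks. An empty block contributes a factor of one below.

*The first block.* Let $f_1$ be the marginal density of $z_1$. Apply (10) to $U(\cdot,z_2)$ to bound the conditional density, and average over $z_2$. This gives
$$f_1(z_1)\le(2\pi)^{-d_1/2}\det(I+H_1)^{1/2}.$$
Since $|V|\le A$, we also have
$$f_1(z_1)\le(2\pi)^{-d_1/2}e^{2A-|z_1|^2/2}.$$
Multiply these bounds with exponents $1-r^{-2}$ and $r^{-2}$. As $2A/r^2\le k$,
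$$f_1(z_1)\le e^kr^{d_1}\det(I+H_1)^{1/2}\,\mathcal Q(z_1).\tag{11}$$

*The descent.* Fix $z_1$ and put $g_i=\nabla_2U(z_1,\bar z_i)=\bar z_i-\bar z_{i+1}$. The function $V(z_1,\cdot)$ is $1/4$-smooth, so
$$-A\le V(z_1,-4g_0)\le V(z_1,0)-2|g_0|^2.$$
Hence $|g_0|^2\le A$.

Next, $g_{i+1}=-B_ig_i$, where $B_i$ is an average of $\nabla_{22}^2V$ along a segment. Since $-H_2\preceq B_i\preceq H_2$, we have $|g_{i+1}|\le|g_i|/4$, and so $|g_{J-1}|\le1$.

Write $\|t\|_{H_2}^2=t^\top H_2t$. The same matrix inequalities give $|t^\top B_ig|\le\|t\|_{H_2}\|g\|_{H_2}$. Therefore
$$|g_J\cdot t|\le\|t\|_{H_2}\qquad\text{for all }t.\tag{12}$$

*The second block.* By Taylor's formula, (12) and $\|t\|_{H_2}\le(1+\|t\|_{H_2}^2)/2$,
$$U(z_1,\bar z_J+t)-U(z_1,\bar z_J)\ge-\tfrac12+\tfrac12t^\top(I-2H_2)t.$$
Applying (10) to $U(z_1,\cdot)$ at $\bar z_J$ now gives
$$f(z_2\mid z_1)\le e^{1/2}\frac{\det(I+H_2)^{1/2}}{\det(I-2H_2)^{1/2}}\,\mathcal Q(z_2\mid z_1).\tag{13}$$

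For $0\le a\le1/4$, we have $(1-2a)^{-1}\le(1+a)^4$. Indeed, $\log(1-2a)+4\log(1+a)$ is concave and is nonnegative at both endpoints. Also $d_1\le\Gamma/\log(5/4)\le5\Gamma$. Multiplying (11) by (13) proves the theorem. ∎

### B.2 Proof of Corollary 5

The substitution $\xi=\sqrt\lambda z$ cancels the factor $1/\lambda$ in the Hessian. By (A3),
$$|t^\top\nabla_z^2V\,t|\le b^2\int(|\langle u,t\rangle|+|\langle v_x,t\rangle|)^2\,|\omega|(dx)\le t^\top Ht.$$
We have $1+H_{jj}\le s_j^{-2}(1+s_j^2H_{jj})$. Hadamard's inequality and (9) give
$$\Gamma\le\sum_j\log(1+H_{jj})\le\sum_j\log s_j^{-2}+\sum_js_j^2H_{jj}\le Ck.$$
The bound on $w$ follows from Theorem 4 and (2). ∎

## C Missing proofs in Section 4

Sections C.1–C.3 prove Theorem 6.

### C.1 Error of the reweighted pool

Let $\psi_s=h(\cdot,x_s)/b^2$, so that $|\psi_s|\le1$. The increment
$$V_{t+1}-V_t=-\frac2{t+2}V_t+\frac{t}{\lambda S_{t+1}}g_t$$
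is a linear combination of the $\psi_s$ whose coefficients have absolute sum at most $4A/(t+2)$. Between refreshes, $t-t_0\le t_0/(4A)$. Thus $D_t$ lies in the convex hull of $\{\pm\psi_s:s\le T\}$.

The coefficients of $D_t$ depend on the pool, so we need a bound that is uniform over this hull. Condition on all $T$ data points and all earlier pools. Let $\Delta_j$ be the maximum of $|\widehat P(F)-\rho_{t_0}(F)|$ over products $F$ of $j$ of the functions $\psi_s$, with repetitions allowed. There are at most $T^j$ such products, and $|wF|\le W$. Hoeffding's inequality and a union bound give
$$\mathbb E\Delta_j^2\le CW^2(j+1)\log(2T)/M\le C(j+1)\epsilon.$$

Expand $e^{-D_t}$ in its power series. The numerator and denominator of $\hat h_t$ differ from the corresponding integrals under $\rho_{t_0}$ by at most $b^2\sum_j\Delta_{j+1}/j!$ and $\sum_j\Delta_j/j!$, respectively. Since $\rho_{t_0}(e^{-D_t})\ge1/e$ and $|\hat h_t|\le b^2$,
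$$|\hat h_t-h_{\rho_t}(x_t)|\le eb^2\sum_{j\ge0}\frac{\Delta_j+\Delta_{j+1}}{j!}.$$
Minkowski's inequality yields
$$\mathbb E|\hat h_t-h_{\rho_t}(x_t)|^2\le C\epsilon.\tag{14}$$

### C.2 The outer loop

We follow the usual dual averaging argument. Define $\Phi_0=0$ and
$$F_t(\rho)=\sum_{s<t}s\rho(g_s)+S_tR_\lambda(\rho),\qquad\Phi_t=\min_\rho\{F_t(\rho)+t\rho(g_t)\}.$$
Then
$$F_t(\rho)=F_t(\rho_t)+\lambda S_t\mathrm{KL}(\rho\|\rho_t),\qquad F_t(\rho_t)\ge\Phi_{t-1}+tR_\lambda(\rho_t).$$
The Gibbs variational formula and Hoeffding's lemma give
$$\Phi_t=F_t(\rho_t)-\lambda S_t\log\rho_t\left(e^{-tg_t/(\lambda S_t)}\right)\ge F_t(\rho_t)+t\rho_t(g_t)-\frac{G^2b^4}{\lambda}.$$
Summing over $t$, we obtain for every fixed $\rho$ of finite KL divergence
$$\sum_{t\le T}t\left[\rho_t(g_t)-\rho(g_t)+R_\lambda(\rho_t)-R_\lambda(\rho)\right]\le TG^2b^4/\lambda.\tag{15}$$

As in the inexact oracle analysis of Devolder et al. (2014), we apply both convexity and smoothness at the estimate $\hat h_t$:
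$$\ell(h_{\rho_t}(x_t),y_t)-\ell(h_\rho(x_t),y_t)\le\rho_t(g_t)-\rho(g_t)+\tfrac12|\hat h_t-h_{\rho_t}(x_t)|^2.$$
The measure $\rho_t$ is independent of $(x_t,y_t)$. Take expectations, use (14) and (15), and optimize over $\rho$. This gives
$$\mathbb E\mathcal L_\lambda(\rho_{\hat t})-\mathcal L_\lambda^*\le\frac{2G^2b^4}{\lambda(T+1)}+C\epsilon=O(\epsilon).$$
By (5) and Lemma 3, $\mathbb E\operatorname{err}(\Theta)=O(\epsilon)$.

### C.3 The cost

A refresh at $t_0$ costs $O(MJt_0)$ evaluations. Each refresh time is at most $4A$ times the gap that follows it, so the refresh times sum to at most $(4A+1)T$. Between refreshes, each stored value $V_t(\xi^i)$ is updated with one evaluation per step.

Including extraction, the total is $O(AMJT)$. By (2), this is at most $\mathsf K^C\epsilon^{-2}\log(1/\epsilon)$. Replacing $\epsilon$ by $c\epsilon$ changes only the constants. ∎

### C.4 Uniform approximation

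Let $\rho=\rho_{\hat t}$. By (8), $\mathbb E_\rho\sum_j(j+1)^{-q}\xi_j^2\le C$. For $M'$ exact independent draws, symmetrization, the Rademacher contraction inequality and Cauchy–Schwarz with (1) give
$$\mathbb E\sup_x|h_\Theta(x)-h_\rho(x)|\le Ck^{(q+1)/2}/\sqrt{M'}.$$
Take $M'=\lceil k^{q+1}/\epsilon^2\rceil$.

When $w\le W$, the independence Metropolis chain with proposal $\mathcal Q$ has total variation error at most $(1-1/W)^j$ after $j$ steps (Mengersen and Tweedie, 1996). Thus $M'$ chains of length $\lceil W\log(M'/\epsilon)\rceil$ can be coupled to agree with exact draws except with probability $\epsilon$. Each step costs $O(JT)$ evaluations. All comparisons in Lemmas 2 and 3 are uniform in $x$, so the remark after Theorem 6 follows. ∎

## D Missing proofs in Section 5

*Proof of Theorem 7.* Put $E_t=\|\hat h_t-h_{\rho_t}\|^2$. By (4), $\mathbb EE_t\le4b^4\epsilon$. Define the affine functional
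$$\widehat L_t(\rho)=\mathbb E_{\mathcal D}\left[\ell(\hat h_t(X),Y)+\partial_z\ell(\hat h_t(X),Y)(h_\rho(X)-\hat h_t(X))\right].$$
Convexity, smoothness and Pinsker's inequality give
$$0\le L(\rho)-\widehat L_t(\rho)\le E_t+\|h_\rho-h_{\rho_t}\|^2\le E_t+\beta\mathrm{KL}(\rho\|\rho_t).$$

The functional $\widehat L_t+R_\lambda+\beta\mathrm{KL}(\cdot\|\rho_t)$ is minimized by $\rho_{t+1}$. At $\rho$, it exceeds its minimum by $(\beta+\lambda)\mathrm{KL}(\rho\|\rho_{t+1})$. Hence
$$\mathcal L_\lambda(\rho_{t+1})-\mathcal L_\lambda(\rho)\le E_t+\beta\mathrm{KL}(\rho\|\rho_t)-(\beta+\lambda)\mathrm{KL}(\rho\|\rho_{t+1}).$$
Multiply by $(1+\lambda/\beta)^t$ and sum over $0\le t<T$. The KL terms telescope, leaving
$$\mathbb E\mathcal L_\lambda(\rho_{\hat t})-\mathcal L_\lambda(\rho)\le4b^4\epsilon+\frac{R_\lambda(\rho)}{(1+\lambda/\beta)^T-1}.$$
For $R_\lambda(\rho)\le2Gb^2$, the right side is $O(\epsilon)$. Now apply (5) and Lemma 3. The number of evaluations is $O(TJWn/\epsilon)$, and (2) gives the stated bound. ∎

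## E Missing proofs in Section 6

We specify an input through $v=v_x$. In the setting of Section 6, (A4) reads $\sum_j(j+1)^qv_j^2\le k^{q+1}$. It holds whenever
$$\operatorname{supp}v\subseteq\{1,\dots,m\},\qquad|v|^2\le\Lambda^2m,\qquad k=\Lambda(m+1),\quad\Lambda\ge1.\tag{16}$$
Lemma 2 gives
$$|\mathcal L^*-\mathcal L_0^*|\le Ck^{-q/2}.\tag{17}$$

### E.1 Proof of Theorem 8, part 1

The error analysis in Appendix D applies to any $\mathcal D$. Each potential there has the form $\lambda^{-1}\mathbb E_{\mathcal D}[a(X,Y)h(\cdot,X)]$ for a known function $a$ with $|a|\le G$. Its values and partial derivatives are expectations of functions bounded by a polynomial in $k$. We check that polynomially small errors in the answers are harmless.

First, estimate $\bar H=2b^2G\,\mathbb E[uu^\top+v_Xv_X^\top]$ by a symmetric matrix to operator-norm error $1/N$, and add $2I/N$. The result $H$ satisfies
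$$\bar H+I/N\preceq H\preceq\bar H+3I/N.$$
It bounds the Hessian of every potential in the run. By Appendix B.2, $\log\det(I+H)\le Ck+3$.

Second, suppose each gradient has error at most $1/(6\sqrt N)$. The true gradients along the descent then satisfy
$$|g_{i+1}|\le|g_i|/4+1/(3\sqrt N).$$
After $O(\log(2AN))$ steps, $|g_i|\le N^{-1/2}$. Since $H\succeq I/N$, this implies (12). The weight bound therefore holds for the center actually computed.

Whatever that center is, integrating first over $z_2$ and then over $z_1$ shows that $wF$ has conditional mean $\rho(F)$ given the past. Orthogonality of martingale differences now gives (4).

Third, an error of at most $\epsilon$ in each value of $V$ multiplies each normalized weight by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. This changes $\widehat\rho(F)$ by $O(\epsilon\|F\|_\infty)$.

The proof of Theorem 7 thus goes through with tolerance $k^{-C}$. The number of queries is $\mathsf K^C\operatorname{poly}(k)=k^{O(k)}$. ∎

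### E.2 Proof of Theorem 8, part 2

*The instances.* Let $s=1+q/2$, so that $2<s<q$. Choose a smooth, even, compactly supported $\phi$ with $0\le\phi(t)\le t^2$ everywhere and $\phi(t)=t^2$ on $[-1,1]$. Set
$$\ell(z,y)=-yz,\qquad\sigma_1\equiv1,\qquad\sigma_2(t)=\phi(t)+\sum_{l\ge1}2^{-sl}\sin(2^lt).$$
These satisfy (A2)–(A3) for labels $\pm1$. If $q>4$, then $s>3$ and $\sigma_2'''$ is bounded and continuous.

Let $m=k-1$ and $Q=\lceil m^{(q-s)/(4s)}\rceil$. For $\kappa\in\{1,\dots,Q\}^m$, put $\chi_\kappa(v)=\sin(2\pi\langle\kappa,v\rangle)$. The functions $\sqrt2\chi_\kappa$ are orthonormal under the uniform law $\mathsf U$ on $[-1/2,1/2]^m$.

Define $\mathcal D_\kappa$ as the equal mixture of two distributions:

- $v$ is uniform on $\{\pm\sqrt m\,e_j:1\le j\le m\}$, and $y=1$;
- $v\sim\mathsf U$, and $y\in\{\pm1\}$ has conditional mean $\chi_\kappa(v)$.

Define $\mathcal D_\varnothing$ in the same way, with $0$ in place of $\chi_\kappa$. All inputs satisfy (16) with $\Lambda=1$. Using superscripts for the instance, we have
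$$L^\varnothing(\rho)=-\frac1{2m}\sum_{j=1}^m\mathbb E_\rho\phi(\sqrt m\,\xi_j),\qquad L^\kappa(\rho)=L^\varnothing(\rho)-\tfrac12\langle\chi_\kappa,h_\rho\rangle_{\mathsf U}.$$

*The optimal values.* Since $\phi(t)\le t^2$, we have $L^\varnothing+R_0\ge0$. By (17), $\inf\mathcal L^\varnothing\ge-Ck^{-q/2}$.

Choose $l_0$ with $2\pi Q\sqrt m\le2^{l_0}<4\pi Q\sqrt m$, and put $\xi^\kappa=2\pi2^{-l_0}\kappa$. Each $|\sqrt m\,\xi_j^\kappa|$ is at most $1$. Hence $L^\varnothing+R_0$ vanishes at the point mass on $\xi^\kappa$.

Consider $\langle\chi_\kappa,h(\xi^\kappa,\cdot)\rangle_{\mathsf U}$. The term $\phi$ contributes zero by parity, and the term $l=l_0$ contributes $2^{-sl_0}/2$. For $l\ne l_0$, the product of sines is half a difference of cosines with frequencies $a=(1\pm2^{l-l_0})\kappa$. Each $|a_j|$ is at least $1/2$, so
$$|\mathbb E_{\mathsf U}\cos(2\pi\langle a,v\rangle)|=\prod_j\left|\frac{\sin\pi a_j}{\pi a_j}\right|\le(2/\pi)^m.$$
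For large $k$, the correlation is therefore at least $2\zeta$, where $\zeta=2^{-sl_0}/8$. By (17), $\inf\mathcal L^\kappa\le-\zeta+Ck^{-q/2}$.

We have $\zeta\asymp k^{-(q+s)/4}$, so $\zeta k^{q/2}\to\infty$. Consequently, for large $k$ and every $\rho$,
$$\mathcal L^\kappa(\rho)-\inf\mathcal L^\kappa\ge\tfrac34\zeta-\tfrac12\langle\chi_\kappa,h_\rho\rangle_{\mathsf U}.$$
Suppose $|\langle\chi_\kappa,h_\Theta\rangle_{\mathsf U}|\le\zeta/2$. The right side is then at least $(\zeta-\|h_\Theta-h_\rho\|)/2$. So either $\|h_\Theta-h_\rho\|\ge\zeta/2$, or the excess objective is at least $\zeta/4$. We conclude that
$$|\langle\chi_\kappa,h_\Theta\rangle_{\mathsf U}|\le\zeta/2\quad\Longrightarrow\quad\operatorname{err}^\kappa(\Theta)\ge\zeta^2/4.\tag{18}$$

*The queries.* Consider an algorithm making at most $Q^{m/4}$ queries of tolerance $\delta\ge Q^{-m/4}$. For the instance $\kappa$, let the oracle return the expectation under $\mathcal D_\varnothing$ whenever that is permitted, and the true expectation otherwise.

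Fix the algorithm's randomness and run it with exact answers from $\mathcal D_\varnothing$. For a query $\varphi$, the two expectations differ by
$$\tfrac14\langle\chi_\kappa,\varphi(\cdot,1)-\varphi(\cdot,-1)\rangle_{\mathsf U}.$$
By Bessel's inequality, this exceeds $\delta$ in absolute value for at most $\delta^{-2}$ choices of $\kappa$. Likewise, the output violates the hypothesis of (18) for at most $2b^4/\zeta^2$ choices.

For large $k$, the total number of exceptions is at most $Q^{3m/4}+2b^4/\zeta^2\le Q^m/2$. Every other $\kappa$ produces the same run and has error at least $\zeta^2/4$. Averaging over the randomness, some $\kappa$ has
$$\mathbb E\operatorname{err}^\kappa(\Theta)\ge\zeta^2/8>k^{-q}.$$
Since $Q^{m/4}\ge k^{ck}$, the claim follows. ∎

### E.3 Proof of Theorem 9

*A gap problem.* The quasilinear PCP theorem (Dinur, 2007) provides an absolute constant $\delta>0$ and a polynomial-time map from 3-CNF formulas of size $n$ to 3-CNF formulas of size $n\operatorname{polylog}n$. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least a fraction $2\delta$ of the output clauses.

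Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal constraints $\mathrm{NAE}(l_1,l_2,t)$ and $\mathrm{NAE}(\neg t,l_3,f)$. Here $t$ is new for each clause, and $f$ is one shared new variable. Complementing all variables preserves these constraints, so we may take $f$ to be false. The pair can then be satisfied exactly when the clause is.

We obtain an NAE instance that is either satisfiable or has at least a fraction $\delta$ of its constraints violated by every assignment. Let it have $m-1$ variables.

*The data.* Represent the literals of variable $j$ by $\pm e_j\in\mathbb R^{m-1}$. For a constraint with literal vectors $a_1,a_2,a_3$, let $\bar a$ be their average. Include nine labeled points:

- $0$, with label $1$;
- $\pm a_1,\pm a_2,\pm a_3$, with label $0$;
- $\pm\bar a$, with label $1$.

Encode a point $a$ as $v=\Lambda\sqrt{m/2}\,(a,1)$, where the constant integer $\Lambda$ is chosen below. With $k=\Lambda(m+1)$, condition (16) holds. Set $\epsilon_0=\delta^2/4000$.

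*Satisfiable instances.* Let $z\in\{\pm1\}^{m-1}$ satisfy all constraints, so that $|\langle z,\bar a\rangle|=1/3$ for each of them. For $D>0$, let $\rho$ be uniform on the two neurons
$$\xi_0=D/|u|,\qquad(\xi_1,\dots,\xi_m)=\frac{6D}{\Lambda\sqrt{m/2}}\,(\pm z,1/2).$$
Their preactivations are $6D(1/2\pm\langle z,a\rangle)$. At every data point, these have absolute value at least $D$, and their signs average to the label. Since $|u|^2=k^{q+1}\ge\Lambda^2$,
$$\mathcal L_0(\rho)\le\tfrac12(1-\tanh^2D)^2+37D^2/\Lambda^2.$$
Choose the absolute constants $D$ and then $\Lambda$ so that this is at most $\epsilon_0$. By (17), $\mathcal L^*\le2\epsilon_0$ for large $m$.

For the squared loss, $L(\Theta)\le2L(\rho')+\|h_\Theta-h_{\rho'}\|^2$ for every $\rho'$. Hence $L(\Theta)\le2\mathcal L^*+2\operatorname{err}(\Theta)$. The assumed algorithm thus has $\mathbb EL(\Theta)\le6\epsilon_0$. By Markov's inequality,
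$$\mathbb P\left(L(\Theta)\le\delta^2/200\right)\ge0.7.\tag{19}$$

*Unsatisfiable instances.* For each constraint, define the affine functional
$$\Psi(F)=4(1-F(0))+\sum_{i=1}^3\left(F(a_i)+F(-a_i)\right)+2-F(\bar a)-F(-\bar a).$$
First let $F$ be the sign of an affine function that is nonzero at $0$, at all $\pm e_j$ and at all data points. Declare variable $j$ true when $F(e_j)=-1$.

If $F(0)=-1$, then $\Psi(F)\ge8-6=2$.

If $F(0)=1$, convexity of the negative halfspace gives $F(a_i)+F(-a_i)\ge0$. Then $\Psi(F)$ is a nonnegative even integer. It vanishes only if both $\pm\bar a$ are positive and exactly one point in each pair $\pm a_i$ is negative. In that case, literal $i$ is true exactly when $F(a_i)=-1$. The three literals cannot agree, since convexity would make $\bar a$ or $-\bar a$ negative.

Thus $\Psi(F)\ge0$ for every constraint, and $\Psi(F)\ge2$ for every violated one. The average of $\Psi(F)$ over the constraints is at least $2\delta$.

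Now $\tanh t=\mathbb E\operatorname{sign}(t-Z)$, where $Z$ has distribution function $(1+\tanh)/2$. The outer factor of a neuron is also the mean of a random sign. On the data, every network is therefore a mixture of functions $F$ of the preceding kind. So the average of $\Psi(h_\Theta)$ is at least $2\delta$.

Each $\Psi$ is a linear combination of nine residuals, with squared coefficients summing to $24$. The sum of these nine squared residuals has average $18L(\Theta)$. Cauchy–Schwarz gives $4\delta^2\le24\cdot18\,L(\Theta)$. Every network therefore satisfies
$$L(\Theta)\ge\delta^2/108.\tag{20}$$

Run the assumed algorithm and evaluate its training loss to a sufficiently small constant error. By (19) and (20), this decides satisfiability with probability at least $0.7$. Since $k=O(n\operatorname{polylog}n)$, the total time is $\exp(n^{1-\eta+o(1)})$. ∎
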